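\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ngl}{\mathrm{ng}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\amb}{\mathsf{P}_{\mathrm{amb}}}
\newcommand{\adj}{\mathsf{P}_{\mathrm{adj}}}

\title{When Is Ambient Noise Adjacency Noise?\\ Dimension Thresholds for Nearest Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based visualization methods are easier to analyze when noise acts independently on pairs of points than when it acts on the points themselves. Saidi, Hickok, Rieck and Blumberg observed that the two kinds of noise give similar nearest neighbor graphs, and left the theory open. We determine, up to logarithmic factors, when Gaussian noise in $D$ ambient coordinates is equivalent in total variation to a model with one independent variable per point and one per pair. For the $k$-nearest neighbor graph of any $N$ points, with edge lengths recorded to polynomial precision, the equivalence holds once $D$ exceeds $Nk^2\min\{1,\sqrt{k/n}\}$. Here $n$ is the least number of points within the noise scale of a point. Under strong noise the bound is $\sqrt{Nk^5}$, whereas the full distance matrix requires $N^3$. For $\epsilon$-radius graphs of evenly spread data, with expected degree $k$ well below $n$, the bound is $Nk^2$. Both bounds are optimal for evenly spread data if the norms of the noise vectors are also observed and, for nearest neighbor lists, $k$ lies between a power of $\log N$ and $n$. As an application, we consider manifold samples under strong noise of variance $\sigma^2$, in dimensions where the equivalence holds and with $k$ and $N/k$ at least polylogarithmic. The graph locates all points up to the noise level $\sigma^4D\approx k$, and it determines the manifold up to an affine map until $\sigma^4D\approx N^{1/4}k^{3/4}$. No graph-based method improves on these levels in general.
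\end{abstract}

\section{Introduction}

UMAP \cite{umap}, Isomap \cite{isomap}, tree-based tSNE \cite{bhtsne} and EmbedOR \cite{embedor} work from a nearest neighbor graph and its edge lengths. Their response to noise is therefore determined by the law of that graph. This law is hard to handle when noise is added to the points, because one noise vector enters every distance at its point. For this reason Saidi, Hickok, Rieck and Blumberg \cite{embedor} prove their guarantees under \emph{adjacency noise}: each vertex receives a random label, and random edges are then drawn with probabilities that decay with distance. In their experiments such graphs resemble those produced by ambient Gaussian noise, although correlations between noisy edges seem to have some effect. They leave a theoretical comparison open.

We carry out such a comparison. Ambient noise affects distances through the norms of the noise vectors and the angles between them. The norms are independent vertex labels. The angles are dependent, and our adjacency model replaces them by independent variables with the same marginal law. For the full matrix of inner products, a replacement of this kind can be detected unless the dimension exceeds $N^3$ \cite{bder,jiangli}. We show that a nearest neighbor graph hides the dependence much sooner. For fixed $k$ and strong noise, dimension $\sqrt N$ times a power of $\log N$ is enough. The approximation is in total variation, so it applies at once to edge curvatures, shortest-path metrics and the outputs of non-convex embedding algorithms.

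The thresholds are set by \emph{hubs}, the points whose noise vectors happen to be short. Hubs create most of the triangles of the graph, and the dependence is visible when there are more triangles than dimensions. The $k$-nearest neighbor rule and the $\epsilon$-radius rule treat hubs differently, so their thresholds differ by a power of $N$.

\subsection{Contributions}
All thresholds in this list are stated up to powers of $\log N$.
\begin{enumerate}
\item We prove that ambient and adjacency noise are equivalent for the $k$-nearest neighbor graph of an arbitrary point set when $D$ exceeds $Nk^2\min\{1,\sqrt{k/n}\}$ (Theorem~\ref{thm:knn}). For sparse $\epsilon$-radius graphs of evenly spread data the bound is $Nk^2$ (Theorem~\ref{thm:eps}).
\item We prove matching lower bounds for evenly spread data (Theorem~\ref{thm:converse}). The test uses the noise norms and, for nearest neighbor lists, needs $k$ to be at least polylogarithmic and at most $n$.
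\item For manifold samples under strong noise, in dimension above $\sqrt{Nk^5}$, we deduce two limits that apply to every graph-based method (Theorem~\ref{thm:limits}). An algorithm that uses hubs as landmarks attains both when $k$ and $N/k$ are at least polylogarithmic (Theorem~\ref{thm:recovery}).
\end{enumerate}

\subsection{Related Work}
The closest results compare random geometric graphs on the sphere with Erd\H{o}s--R\'enyi graphs \cite{dglu,bder,bbn,lmsy}. Du, Mao, Sun, Wu and Xu \cite{du1,du2} recently found the sharp threshold for polynomially growing average degree $k$. It is $k^3$ up to logarithms. That model has no underlying signal, no edge lengths and no hubs, and it uses one connection threshold for all pairs. Brennan, Bresler and Huang \cite{bbh} compare Wishart and Gaussian matrices on a set of entries fixed in advance, and express the threshold through subgraph counts. In a nearest neighbor graph the matrix itself decides which entries are seen.

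We borrow several ideas from this literature: exposing one vertex at a time \cite{bbn,lmsy}, studying the overlap of two copies of the Gram matrix \cite{bbh,mwx,du1}, reducing a second moment to an integral over one inner product \cite{du1}, and testing with signed triangles \cite{bder}. The new step is a supermartingale that controls the overlap without any analysis of a posterior distribution. It allows $D\ll N$ and very unequal degrees.

Hubs in high-dimensional nearest neighbor graphs are well documented \cite{nrt,hubs}, as is the effect of high-dimensional noise on kernel matrices \cite{elkaroui}. The proofs of our two applications adapt standard tools for block models, namely the second moment method \cite{bmnn} and spectral estimation with sample splitting \cite{mcsherry}.

\section{Preliminaries}

\subsection{Nearest Neighbor Graphs}
Let $d_{ij}$ be squared dissimilarities between $N$ points. The \emph{$k$-nearest neighbor ($k$-NN) graph} $G_k$ lists in order, for each $i$, the $k$ indices $j\ne i$ with smallest $d_{ij}$. The \emph{$\epsilon$-radius graph} $G_\epsilon$ joins $i$ and $j$ when $d_{ij}\le\epsilon^2$. In both graphs each edge carries the value $d_{ij}$, rounded to a multiple of $N^{-3}\omega$, where $\omega$ is the noise scale defined in Section~\ref{sec:setting}. Any larger fixed exponent may replace $3$.

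\subsection{Asymptotic Notation}
We write $L=\log N$ and let $N\to\infty$. The other parameters may depend on $N$ unless we say that they are fixed. The relation $a\lesssim b$, or $a=\Ot(b)$, means $|a|\le L^{c}b$ for some constant $c$ and all large $N$. We write $a\approx b$ if $a\lesssim b\lesssim a$. In each theorem, $C$ is a sufficiently large constant. The exponents hidden by $\lesssim$ never depend on $C$. Total variation distance is denoted by $\TV$, and the standard Gaussian density and upper tail by $\varphi$ and $\Pb$.

\section{Method and Theoretical Results}

\subsection{Setting and assumptions}\label{sec:setting}
Let $x_1,\dots,x_N\in\R^m$ be arbitrary. The observed points are $(x_i,\sigma\xi_i)\in\R^{m+D}$, where the $\xi_i$ are independent standard Gaussian vectors in $\R^D$. Isotropic noise in all $m+D$ coordinates is covered by including its first $m$ coordinates in $x_i$. Write $\xi_i=R_iu_i$ with $\|u_i\|=1$, and put $Z_{ij}=\sqrt D\langle u_i,u_j\rangle$. The squared distances are
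\begin{equation}\label{eq:dist}
d_{ij}=\|x_i-x_j\|^2+\sigma^2\Big(R_i^2+R_j^2-\frac{2R_iR_j}{\sqrt D}Z_{ij}\Big).
\end{equation}
Let $\nu$ be the law of $Z_{12}$.

\begin{defn}[The two noise models]
The model just described is the \emph{ambient model}. In the \emph{adjacency model}, $d_{ij}$ is given by \eqref{eq:dist} with the same law for $R=(R_i)$, but the variables $Z_{ij}=Z_{ji}$, $i>j$, are i.i.d.\ with law $\nu$ and independent of $R$. For a graph $G$ built from $(d_{ij})$, we write $\amb$ and $\adj$ for the laws of the pair $(R,G)$.
\end{defn}

Given $R$, the $\epsilon$-radius graph of the adjacency model has independent edges, with probabilities that decrease in $\|x_i-x_j\|$. This is the two-stage structure proposed in \cite{embedor}. The particular model used there is different, since it keeps every edge of the noiseless graph, and we do not claim that the theorems of \cite{embedor} carry over.

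The noise in \eqref{eq:dist} fluctuates on the scale $\omega=\sigma^2\sqrt D$. We measure the signal on this scale by setting $c_{ij}=\|x_i-x_j\|^2/(2\omega)$.

\begin{defn}[Local count]
Let $n=\min_i\#\{j:c_{ij}\le1/L\}$, where $j=i$ is counted. For a fixed $A$, the points are \emph{$A$-evenly spread} if $\#\{j:c_{ij}\le L^2\}\le L^An$ for every $i$.
\end{defn}

For example, sample the points from a density bounded above and below on a fixed compact $d$-dimensional manifold. If $N\omega^{d/2}\ge L^{d/2+2}$, Chernoff's bound shows that with high probability they are evenly spread, with $A$ depending only on $d$, and that $n\approx N\min\{1,\omega^{d/2}\}$.

\subsection{Equivalence of the two noise models}
Our main result makes no assumption on the points or on the noise level.

\begin{thm}[$k$-NN graphs]\label{thm:knn}
Let $G=G_k$ with $1\le k<N$, and put
\[
D_*=Nk^2\min\big\{1,\sqrt{k/n}\big\}.
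\]
There is an absolute constant $C$ such that $D\ge L^CD_*$ implies $\TV(\amb,\adj)=o(1)$, uniformly in $x_1,\dots,x_N$, $\sigma$ and $k$.
\end{thm}

Under this condition, every procedure that takes $G_k$ as its input has asymptotically the same output law in the two models. This covers the Ollivier-Ricci curvatures of all edges, the EmbedOR metric and the final embedding, jointly. The value of $D_*$ falls from $Nk^2$ under weak noise to $\sqrt{Nk^5}$ under strong noise, where $n=N$. For the radius rule there is no such decrease.

\begin{thm}[$\epsilon$-radius graphs]\label{thm:eps}
Let the points be $A$-evenly spread, let $G=G_\epsilon$, and let $k$ be the largest expected degree. There is $C=C(A)$ such that, if $1\le k\le n/L^C$ and $D\ge L^CNk^2$, then $\TV(\amb,\adj)=o(1)$.
\end{thm}

\begin{thm}[Optimality]\label{thm:converse}
Let the points be $A$-evenly spread. There is $C=C(A)$ such that $\TV(\amb,\adj)=1-o(1)$ in each of the following cases.
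\begin{enumerate}
\item[(a)] $G=G_k$, with $L^C\le k\le n$ and $L^C\le D\le D_*/L^C$.
\item[(b)] $G=G_\epsilon$, with largest expected degree $1\le k\le n/L^C$ and $L^C\le D\le Nk^2/L^C$.
\end{enumerate}
\end{thm}

\begin{rmk}[The exponents]
When $i$ ranks a candidate $j$, one third of the variance of the noise comes from $R_j$. That part is shared by all points that rank $j$. If each of two points selects $j$ with probability $p$, both select it with probability about $p^{2/(1+1/3)}=p^{3/2}$. With $p=k/n$, two nearby points have about $k\sqrt{k/n}$ common neighbors, which gives $D_*$ triangles. Under the radius rule a hub also has a longer list of its own, and the same calculation gives $Nk^2$ triangles.
\end{rmk}

\subsection{What graph-based methods can recover}\label{sec:application}
Fix a compactly supported probability measure $\mu$ on $\R^m$ with invertible covariance $\Sigma$, for instance the uniform measure on a manifold with several components. Let $X_1,\dots,X_N$ be i.i.d.\ from $\mu$, and add Gaussian noise of variance $\sigma^2$ to all $m+D$ coordinates. Thus $x_i=X_i+\sigma\zeta_i$ with $\zeta_i$ standard Gaussian in $\R^m$. In this subsection we assume high dimension and strong noise:
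\begin{equation}\label{eq:regime}
D\ge L^C\sqrt{Nk^5},\qquad \sigma^4D\ge L^C.
\end{equation}

\subsubsection{Two limits}
We say that an embedding \emph{separates the components} if each point is strictly closer to all points of its own component than to any other point.

\begin{thm}[Limits]\label{thm:limits}
Assume \eqref{eq:regime} and $1\le k<N$.
\begin{enumerate}
\item[(a)] Suppose $\sigma^4D\ge L^Ck$. For each fixed $r$, the joint law of $(X_i)_{i\le r}$ and $(G_k,(X_i)_{i>r})$ is within $o(1)$ of the product of their laws in total variation. If the support of $\mu$ has finitely many components, and at least two, every embedding computed from $G_k$ separates them with probability $o(1)$.
\item[(b)] Suppose $\sigma^4D\ge L^CN^{1/4}k^{3/4}$. Let $\mu_0$ and $\mu_1$ be measures on the unit sphere that are invariant under $x\mapsto-x$ and have covariance $I/m$. Then the laws of $G_k$ under $\mu_0$ and $\mu_1$ are at total variation distance $o(1)$.
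\end{enumerate}
\end{thm}

In $\R^4=\mathbb C^2$, part (b) applies to the uniform measures on the closed curve $\{(e^{it},e^{3it})/\sqrt2\}$ and on the pair of circles $\{(e^{it},0)\}\cup\{(0,e^{it})\}$. The graph then cannot tell one loop from two loops at distance $\sqrt2$. For comparison, if $\sigma^2\log N$ is small, the raw data allow exact recovery of two point clusters until $\sigma^4D$ is of order $N/\log N$ \cite{ndaoud}.

\subsubsection{An algorithm that attains them}
A hub appears in many lists, so the graph holds more information about it than about a typical point. Algorithm~\ref{alg} embeds a set of hubs first. To \emph{whiten} a family of vectors is to subtract their mean and multiply by the inverse square root of their covariance. We write $\mathcal W(x)=\Sigma^{-1/2}(x-\E X_1)$.

\begin{algorithm}[h]
\caption{Hub embedding. The input is the ordered neighbor lists, $m$, and a mode, (a) or (b).}\label{alg}
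\begin{enumerate}
\item Split the indices into thirds. In the first third take disjoint sets $U_0,U_1,U_2,V,V'$ of size $M=2\lfloor N/30\rfloor$. Put $k'=\lfloor k/30\rfloor$ and solve $\Pb(y\sqrt{2/3})=k'/M$ for $y$. Put $\beta=y/3$ in mode (a) and $\beta=y/2$ in mode (b).
\item For $t\notin V$, let $a_t\in\{0,1\}^V$ mark the first $k'$ elements of $V$ in the list of $t$. Let $H$ be the set of $j\in V$ with
$\Pb(y-\beta)\le M^{-1}\sum_{t\in U_0}a_{tj}\le\Pb(y-\beta-L^{-2})$.
Define $a_t'$ and $H'$ from $V'$ in the same way.
\item Split $U_1$ and $U_2$ into pairs. For a pair $(t,t')$, restrict $a_t-a_{t'}$ to $H$ and subtract the mean of its entries to get $g$. Define $g'$ from $a_t'-a_{t'}'$ and $H'$. Let $B_s$ be the sum of $gg'^{\top}$ over the pairs in $U_s$.
\item Let the columns of $\Xi$ be the top $m$ right singular vectors of $B_1$. Whiten the rows of $B_2\Xi$ to get $(\hat X_j)_{j\in H}$. In mode (b), return these points.
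\item For $t$ outside the first third, compute $z_t=\sum_{j\in H}a_{tj}\hat X_j$. Apply to these vectors the affine map that whitens those of the last third.
\item Repeat steps 1--5 with the first two thirds exchanged. Fit the second output to the first by linear least squares on the last third. Return the first output, completed by the fitted second output on the first third.
\end{enumerate}
\end{algorithm}

\begin{thm}[Recovery]\label{thm:recovery}
Assume \eqref{eq:regime} and $L^C\le k\le N/L^C$. In each case below, the conclusion holds with probability $1-o(1)$ for some orthogonal matrix $\mathsf O$.
\begin{enumerate}
\item[(a)] If $\sigma^4D\le k/L^C$, mode (a) returns points with $\max_{i\le N}\|\hat X_i-\mathsf O\mathcal W(X_i)\|=o(1)$.
\item[(b)] If $\sigma^4D\le N^{1/4}k^{3/4}/L^C$, mode (b) returns points with $\max_{j\in H}\|\hat X_j-\mathsf O\mathcal W(X_j)\|=o(1)$. Their Hausdorff distance to $\mathsf O\mathcal W(\operatorname{supp}\mu)$ is $o(1)$.
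\end{enumerate}
\end{thm}

In case (a) the output is uniformly close to an affine image of the noiseless data, so it neither merges nor fragments components. Between the two thresholds, the graph still yields a correct picture of the manifold, although a typical data point cannot be placed on it.

\section{Conclusion}
Above an explicit dimension, the nearest neighbor graph of data with ambient Gaussian noise can be analyzed with independent noise on pairs, provided that the noise norms are kept as vertex labels. Several questions remain. We have not optimized the powers of $\log N$, and we treat only isotropic Gaussian noise. The test behind Theorem~\ref{thm:converse} reads the noise norms, and we do not prove the converse for the graph alone or for $k$-NN graphs with bounded $k$. Finally, we have not determined whether EmbedOR or UMAP attains the first limit in Theorem~\ref{thm:limits}. Under \eqref{eq:regime}, that is now a question about the adjacency model.

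\appendix
\section{Theoretical Results and Proofs}

Theorems~\ref{thm:knn} and~\ref{thm:eps} follow from a comparison theorem for censored Gram matrices, Lemma~\ref{lem:gram}. We state each lemma where it is first used and prove it in Section~\ref{sec:lemmata}.

\subsection{Setting and standard estimates}
A quantity is \emph{negligible}, written $\ngl$, if it is $O(N^{-a})$ for every $a$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We always have $D\ge L^C$. We also write $\nu$ for the density of $\nu$, which is proportional to $(1-z^2/D)^{(D-3)/2}$. For fixed $i$, the variables $(Z_{ij})_{j\ne i}$ are i.i.d.\ in both models, as one sees by conditioning on $u_i$.

Put $b_i=(D-R_i^2)/(2\sqrt D)$ and $s_{ij}=R_iR_j/D$. Then \eqref{eq:dist} reads
\begin{equation}\label{eq:score}
d_{ij}=2\sigma^2D-2\omega(b_i+S_{ij}),\qquad S_{ij}=s_{ij}Z_{ij}+b_j-c_{ij}.
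\end{equation}
The neighbors of $i$ are the points with the largest \emph{scores} $S_{ij}$. Let $S^\circ_{ij}=Z_{ij}+b_j-c_{ij}$. We use the following facts, often without comment.

\begin{enumerate}
\item[(E1)] A uniform unit vector $u$ satisfies $\E e^{\sqrt D\langle a,u\rangle}\le e^{\|a\|^2/2}$. W.o.p.\ all $|Z_{ij}|$ and $|b_i|$ are at most $L/2$, and then $s_{ij}=1+O(L/\sqrt D)$ and $|S_{ij}-S^\circ_{ij}|\le L^{-2}$. By Stirling's formula, the densities of $Z_{ij}$ and $b_i$ on $[-4L,4L]$ are $1+\Ot(D^{-1/2})$ times those of $\mathcal N(0,1)$ and $\mathcal N(0,1/2)$.
\item[(E2)] We have $\Pb(z)\approx e^{-z^2/2}$ for $0\le z\le4L$, and $\Pb(z-O(1/L))=O(\Pb(z))+\ngl$ for all $z$.
\item[(E3)] Let $\gamma$ be a centered Gaussian vector with two or three coordinates, unit variances, and covariance of norm $\lambda$. Then
$\P(\gamma_s\ge z_s\text{ for all }s)\lesssim\prod_s\Pb(z_s)^{1/\lambda}+\ngl$.
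Indeed, the event implies $\langle z_+,\gamma\rangle\ge\|z_+\|^2$, which has probability at most $e^{-\|z_+\|^2/(2\lambda)}$.
\end{enumerate}

Besides the scalar Chernoff and Bernstein bounds, we use three published results.
\begin{itemize}
\item Martingale differences satisfy $\|\sum_i\Delta_i\|_r^2\le(r-1)\sum_i\|\Delta_i\|_r^2$ for $r\ge2$ \cite{rio}.
\item Let $M_i$ be independent matrices with at most $N$ rows and columns. If $\|M_i\|\le a$, and $\sum_i\E M_iM_i^\top$ and $\sum_i\E M_i^\top M_i$ have norm at most $v$, then $\|\sum_i(M_i-\E M_i)\|\lesssim\sqrt v+a$ w.o.p.\ \cite{tropp}.
\item If $B_0$ has rank $m$ and $\|B-B_0\|$ is $o(1)$ times its $m$th singular value, the projections onto the top $m$ right singular vectors of $B$ and $B_0$ differ by $o(1)$ \cite{wedin}.
\end{itemize}

\paragraph{Censoring.}
Cut $[0,L]$ into equal \emph{cells} of length between $e^{-L^2}$ and $2e^{-L^2}$, and reflect them to $[-L,0]$. A \emph{window} is a set $I=\{z:t\le|z|\le L\}$, where $t$ is an endpoint of a cell and either $t=0$ or $1\le t\le\sqrt{6L}$. Its mass $q=\nu(I)$ is at least $N^{-4}$. The \emph{symbol} of a number $z$ is its cell if $z\in I$, the symbol $0$ if $|z|<t$, and the symbol $\infty$ if $|z|>L$. We identify each symbol with the corresponding set of numbers. When the symbol $0$ is present, its mass is at least $1/2$.

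For real $z$, let $I(z)$ be the smallest window containing $[z,\infty)\cap[-L,L]$. Its mass is $O(\Pb(z)+N^{-3})$.

Suppose that a window, depending only on $R$ and the $x_i$, is assigned to each pair, and that w.o.p.\ $Z_{ij}$ lies in its window for every edge of $G$. Then in both models $G$ is w.o.p.\ equal to one fixed function of $R$ and the symbols. The reason is that a cell determines $d_{ij}$ up to $O(\omega e^{-L^2})$. With only negligible probability is some $d_{ij}$ this close to a rounding boundary, to $\epsilon^2$, or to another value $d_{il}$.

\subsection{Theorems}

\subsubsection{Theorem \ref{thm:knn}}
Hubs have large degree, but if we order the points by the radius of their neighbor lists, each has few edges to earlier points. The following lemma takes advantage of such an order.

\begin{lemma}[Censored Gram matrices]\label{lem:gram}
For $j<i$ fix a window of mass $q_{ij}$, and let $O_{ij}$ be the symbol of $Z_{ij}$. Put $K_i=1+\sum_{j<i}q_{ij}$, $K=\max_iK_i$, and
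\[
\Lambda=\sum_{j<l<i}q_{ij}q_{il}q_{lj}+K\sum_{j<i}q_{ij}^2+K^3+\Big(K^3\sum_iK_i\Big)^{1/2}.
\]
There is an absolute constant $C_0$ such that, if $N$ is large and $D\ge L^{C_0}\Lambda$, the laws of $(O_{ij})$ in the two models are within $1/L$ in total variation.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:knn}]
Put $p_*=\min\{1,k/n\}$, and note that $D_*\ge\sqrt{Nk^5}$. It suffices to choose windows that capture all edges and satisfy $\Lambda\lesssim D_*$ with probability $1-o(1)$ over $R$. We then apply Lemma~\ref{lem:gram} conditionally on $R$.

If $kL^2\ge N/2$, use $[-L,L]$ for all pairs. Then $\Lambda=O(N^3)\lesssim D_*$. Otherwise define deterministic numbers $y_i$ by
\[
\sum_{j\ne i}\bar p_{ij}=kL^2,\qquad \bar p_{ij}=\Pb\big((y_i+c_{ij})\sqrt{2/3}\big).
\]
At least $n-1$ terms have $c_{ij}\le1/L$, so (E2) gives $\bar p_{ij}\lesssim p_*$ for all $i\ne j$.

For fixed $i$ the events $S^\circ_{ij}\ge y_i$ are independent, with probabilities $(1+o(1))\bar p_{ij}+\ngl$. W.o.p.\ at least $k$ of them occur. Every neighbor $j$ of $i$ then has $S^\circ_{ij}\ge y_i-1/L$, that is,
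\[
Z_{ij}+b_i+b_j-c_{ij}\ge y_i+b_i-1/L.
\]
The left side is symmetric in $i$ and $j$. Order the points by decreasing $y_i+b_i$. If $j$ precedes $i$, an edge in either direction implies $Z_{ij}\ge y_i+c_{ij}-b_j-1/L$. We give this pair the window $I(y_i+c_{ij}-b_j-1/L)$. Its mass satisfies
\[
q_{ij}=O(p_{ij}+N^{-3}),\qquad p_{ij}=\Pb(y_i+c_{ij}-b_j).
\]

We bound the sums in $\Lambda$ by sums over all tuples of distinct indices, which do not involve the random order. The terms $N^{-3}$ add $O(1)$ to each sum. The variable $p_{ij}\in[0,1]$ depends only on $b_j$ and has mean $O(\bar p_{ij})+\ngl$. Hence $K\lesssim k$ w.o.p. Two variables $\gamma_1+b$ and $\gamma_2+b$, with $\gamma_s\sim\mathcal N(0,1)$ and $b\sim\mathcal N(0,1/2)$ independent, have correlation $1/3$. So (E3) with $\lambda=4/3$ gives, also for $l=i$,
\[
\sum_j\E\,p_{ij}p_{lj}\lesssim\sum_j(\bar p_{ij}\bar p_{lj})^{3/4}+\ngl
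\le\sum_j\big(\bar p_{ij}^{3/2}+\bar p_{lj}^{3/2}\big)+\ngl\lesssim k\sqrt{p_*}.
\]
Since $p_{il}$ is independent of $p_{ij}p_{lj}$, we obtain
\begin{equation}\label{eq:counts}
\E\sum q_{ij}\lesssim Nk,\qquad \E\sum q_{ij}^2\lesssim Nk\sqrt{p_*},\qquad
\E\sum q_{ij}q_{il}q_{lj}\lesssim Nk^2\sqrt{p_*}.
\end{equation}
These bounds also hold, trivially, when $kL^2\ge N/2$. By Markov's inequality, $\Lambda\lesssim D_*+k^3+\sqrt N\,k^2\lesssim D_*$ with probability $1-O(1/L)$.
\end{proof}

\subsubsection{Theorem \ref{thm:eps}}
Here we order the points by their noise norms.

\begin{proof}
Put $y=(2\sigma^2D-\epsilon^2)/(2\omega)$ and $p=\Pb(y/\sqrt2)$. By \eqref{eq:score}, $i$ and $j$ are joined when $b_i+S_{ij}\ge y$. Up to constant factors and a negligible error, this has probability $\Pb((y+c_{ij})/\sqrt2)$. Counting the pairs with $c_{ij}\le1/L$ gives $p=O(k/n)$, so $y\to\infty$. Pairs with $c_{ij}>L^2$ are therefore joined with negligible probability, and even spreading gives $k\lesssim np$. Thus
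\begin{equation}\label{eq:epsp}
e^{-y^2/4}\approx p\approx k/n.
\end{equation}

Order the points by decreasing $b_i$ and use the windows $I(y+c_{ij}-b_i-b_j-1/L)$. Pairs with $c_{ij}>L^2$ have $q_{ij}=O(N^{-3})$ w.o.p., and each point lies in $\Ot(n)$ other pairs. If $j$ precedes $i$, then $q_{ij}=O(\Pb(y-2b_j)+N^{-3})$. These upper bounds are independent over $j$ and have mean $\Ot(e^{-y^2/6})=\Ot(p^{2/3})$. Hence $K\lesssim np^{2/3}$ w.o.p.

Consider Gaussian variables of the form $\gamma+b_i+b_j$ with independent terms $\gamma$. Two of them on the same pair have correlation $1/2$. Three on the sides of a triangle have correlations $1/4$. In both cases $\lambda=3/2$, so (E3) gives
\[
\E\sum q_{ij}\lesssim Nnp,\qquad\E\sum q_{ij}^2\lesssim Nnp^{4/3},\qquad\E\sum q_{ij}q_{il}q_{lj}\lesssim Nn^2p^2.
\]
With probability $1-o(1)$ we get $\Lambda\lesssim Nk^2+nk^2+(nk^2\cdot Nk)^{1/2}\lesssim Nk^2$, and Lemma~\ref{lem:gram} applies.
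\end{proof}

\subsubsection{Theorem \ref{thm:converse}}
We count signed triangles among points with suitable noise norms.

\begin{lemma}[Signed triangles]\label{lem:test}
Let $U_a,V_a,W_a$, for $a$ in a finite set, be disjoint sets of indices. Let $z_1,z_2,z_3\in[1,L/2]$ and $\alpha_s=\nu([z_s,L])$, and put $\Delta=\alpha_1\alpha_2\alpha_3\sum_a|U_a||V_a||W_a|$. There is an absolute constant $C_1$ with the following property. Suppose that $|U_a||V_a|\alpha_1$, $|U_a||W_a|\alpha_2$ and $|V_a||W_a|\alpha_3$ are at least $L^{C_1}$ for all $a$, and that $L^{C_1}\le D\le\Delta/L^{C_1}$. Then the two models can be distinguished with error probability $o(1)$ from the indicators of $Z_{ij}\in[z_s,L]$, where $s=1,2,3$ for pairs in $U_a\times V_a$, $U_a\times W_a$, $V_a\times W_a$ respectively.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Take a maximal set of points with $c_{ij}>4/L$ for all its pairs. It has at least $N/(L^An)$ elements. Since $\sqrt{c_{ij}}$ satisfies the triangle inequality, the sets $\{j:c_{ij}\le1/L\}$ around these points are disjoint. This gives at least $N/(L^An)$ disjoint groups of $n$ points, with $c_{ij}\le4/L$ inside each group. Split each group into three nearly equal parts.

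(a) Put $p=k/(nL^{A+1})$ and define $y>0$ by $e^{-y^2/3}=p$. For each $i$, the expected number of $j$ with $S^\circ_{ij}\ge y$ is $O(k/L)$, so w.o.p.\ there are at most $k$. Every $j$ with $S^\circ_{ij}\ge y+1/L$ is then a neighbor of $i$. In group $a$, let $U_a$ be the first part, $V_a$ the points of the second part with $b_j\ge y/3$, and $W_a$ the points of the third part with $b_j\ge y/2$. Take $z_1=2y/3+5/L$ and $z_2=z_3=y/2+5/L$. W.o.p.
\[
|U_a|\approx n,\quad|V_a|\approx np^{1/3},\quad|W_a|\approx np^{3/4},\quad\alpha_1\approx p^{2/3},\quad\alpha_2=\alpha_3\approx p^{3/8}.
\]
The three products in Lemma~\ref{lem:test} are $\gtrsim(np)^2\approx k^2$, and $\Delta\approx Nn^2p^{5/2}\approx D_*$.

(b) Take $y$ and $p$ as in \eqref{eq:epsp}. Let $U_a,V_a,W_a$ be the points of the three parts with $b_j\ge y/3$, and let all $z_s=y/3+5/L$. W.o.p.\ the sets have size $\approx np^{4/9}$, and $\alpha_s\approx p^{2/9}$. The three products are $\gtrsim n^{8/9}$, where $n\ge L^C$, and $\Delta\approx Nn^2p^2\approx Nk^2$.

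In both cases, w.o.p.\ every pair whose indicator equals one is an edge. On an edge, $Z_{ij}$ can be computed up to $O(N^{-3})$ from the rounded length, $R$ and the $x_i$. So with probability $1-O(1/N)$ all the indicators can be read from $(R,G)$. Apply Lemma~\ref{lem:test} conditionally on $R$.
\end{proof}

\subsubsection{Theorem \ref{thm:limits}}
In the adjacency model, the signal is a small shift of independent variables.

\begin{proof}
Put $\theta=1/\omega+1/\sqrt D$. W.o.p.\ $\|x_i\|^2/\omega\lesssim\theta$ for all $i$, so \eqref{eq:regime} gives $c_{ij}\le L^{-2}$ and $n=N$. By Theorem~\ref{thm:knn}, applied conditionally on the $X_i$ and $\zeta_i$, we may work in the adjacency model.

Use the windows that the proof of Theorem~\ref{thm:knn} assigns to the configuration $x_1=\dots=x_N=0$. They depend only on $R$ and satisfy \eqref{eq:counts} with $p_*=k/N$. Let $\tau_{ij}$ be shifts of size at most $L^{-2}$. Because of the margin $1/L$ in that proof, w.o.p.\ $Z_{ij}+\tau_{ij}$ lies in its window for every edge.

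For a window of mass $q$, let $P_\tau$ be the law of the symbol of $Z+\tau$, where $Z\sim\nu$. The first four derivatives of $\nu$ are $\Ot(\nu)$ on $[-2L,2L]$. So for $|\tau|\le L^{-2}$ and $1\le s\le4$ we have $|\partial_\tau^sP_\tau(c)|\lesssim P_0(c)$ for every symbol $c\ne0$. Summing over these symbols gives $|\partial_\tau^sP_\tau(0)|\lesssim q$. Hence
\begin{equation}\label{eq:shift}
\sum_c\frac{(\partial_\tau^sP_\tau(c))^2}{P_0(c)}\lesssim q .
\end{equation}
For $|\tau|\lesssim\theta$, both $P_\tau$ and its cubic Taylor polynomial $\hat P_\tau$ at $0$ are probability vectors within a factor $2$ of $P_0$.

(a) Take $\tau_{ij}=-c_{ij}/s_{ij}$. By \eqref{eq:score}, $G_k$ is w.o.p.\ a function of $R$ and the symbols of $Z_{ij}+\tau_{ij}$. Replace $x_1,\dots,x_r$ by independent copies. Only the pairs that meet $\{1,\dots,r\}$ change their law. By symmetry and \eqref{eq:counts}, their windows have expected total mass $\Ot(k)$. Squared Hellinger distance is subadditive over products, so by \eqref{eq:shift} the expected squared Hellinger distance between the two conditional laws is $\Ot(k\theta^2)=o(1)$. The new graph is independent of $X_1,\dots,X_r$, which proves the first claim.

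An embedding that separates the components reveals, together with $(X_i)_{i>r}$, the components of $X_1,\dots,X_r$ with probability $1-o(1)$. Its success probability is thus at most $w^r+o(1)$, where $w<1$ is the largest mass of a component. Now let $r\to\infty$.

(b) Condition on $R$ and the norms $\|x_i\|$, whose law is the same under $\mu_0$ and $\mu_1$. We may assume that $\sum q_{ij}\lesssim Nk$ and $\sum q_{ij}^2\lesssim\sqrt{Nk^3}$. The directions $e_i=x_i/\|x_i\|$ are independent and symmetric, and $\E e_ie_i^\top=I/m$. To check the last identity, note that $X_i$ is independent of $\|x_i\|$. Given both, rotational symmetry makes $\E e_ie_i^\top$ a combination of $X_iX_i^\top$ and $I$, with coefficients depending only on $\|x_i\|$.

Take $\tau_{ij}=\|x_i\|\|x_j\|\langle e_i,e_j\rangle/(\omega s_{ij})$, which is $\Ot(\theta)$. The graph is w.o.p.\ a function of the conditioned variables and the symbols of $Z_{ij}+\tau_{ij}$. The hypotheses give $\theta^2\le4L^{-C}N^{-1/4}k^{-3/4}$. By \eqref{eq:shift}, replacing each $P_{\tau_{ij}}$ by $\hat P_{\tau_{ij}}$ costs $\Ot(Nk\theta^8)=o(1)$ in squared Hellinger distance.

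Given $e_i$, the first three moments of $\langle e_i,e_j\rangle$ are $0,1/m,0$. So $Q_{ij}=\E[\hat P_{\tau_{ij}}\mid e_i]$ depends neither on $e_i$ nor on the choice between $\mu_0$ and $\mu_1$. It remains to compare the mixture $\E\bigotimes\hat P_{\tau_{ij}}$ with $\bigotimes Q_{ij}$. With primes denoting an independent copy of the directions, their $\chi^2$ divergence is
\[
\E\prod_{j<i}(1+\phi_{ij})-1,\qquad
\phi_{ij}=\sum_c\frac{(\hat P_{\tau_{ij}}-Q_{ij})(c)\,(\hat P_{\tau'_{ij}}-Q_{ij})(c)}{Q_{ij}(c)}\ge-1.
\]
Here $|\phi_{ij}|\lesssim\theta^2q_{ij}$, and $\phi_{ij}$ has mean zero given $(e_i,e_i')$ and also given $(e_j,e_j')$. Apply the martingale inequality of \cite{rio} to the sum over $i$ and then to the sum over $j<i$. For every $s\ge2$ it gives $\|\sum\phi_{ij}\|_s\le s\eta$, where $\eta^2=\sum\|\phi_{ij}\|_\infty^2\lesssim\theta^4\sqrt{Nk^3}$. Thus $\eta=o(1)$, and the divergence is at most
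\[
\E e^{\sum\phi_{ij}}-1\le\sum_{s\ge2}(s\eta)^s/s!=o(1).\qedhere
\]
\end{proof}

\subsubsection{Theorem \ref{thm:recovery}}
We show that the probability that $t$ selects a hub $j$ is nearly linear in $\langle x_t,x_j\rangle$, and then control the fluctuations.

\begin{proof}
As in the preceding proof, we may work in the adjacency model. By exchangeability, the neighbors of $t$ form a uniform random set of $k$ other points. W.o.p.\ this set contains at least $k'$ points of $V$ and of $V'$. We may therefore define $a_t$ and $a_t'$ by the $k'$ largest scores in $V$ and $V'$.

Since $\sigma^4=\omega^2/D\le N^{-1/4}$, w.o.p.\ $\max_i\|x_i-X_i\|=o(1)$ and $c_{ij}=O(1/\omega)$. Also $\Ot(D^{-1/2})=o(1/\omega)$. Put
\[
p=k'/M,\quad\alpha=\Pb(y-\beta),\quad\lambda=\varphi(y-\beta),\quad h=M\,\P(\beta\le b_1\le\beta+L^{-2}),\quad\Gamma=Mh\lambda^2/\omega^2 .
\]
Then $y\to\infty$, $e^{-y^2/3}\approx p$, $\lambda\approx\alpha$ and $\alpha=o(1)$. The two modes give
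\begin{align*}
\text{(a)}\quad&\alpha\approx p^{2/3},\quad h\approx Np^{1/3},\quad h\alpha\approx k,\quad\sqrt{kh}\approx N\alpha,\quad\Gamma\gtrsim L^CN\alpha;\\
\text{(b)}\quad&\alpha\approx p^{3/8},\quad h\approx Np^{3/4},\quad N\alpha^2\approx h,\quad\Gamma\gtrsim L^Ch .
\end{align*}
In both modes $h\alpha\lesssim k\lesssim\min\{h,N\alpha\}$ and $N\alpha\gtrsim L^C\omega^2$. With $v=\alpha+h\alpha^2/\omega^2$, it follows that
\begin{equation}\label{eq:snr}
\sqrt{Nh\alpha v}+\sqrt{kh}\lesssim L^{-C/2}\,\Gamma.
\end{equation}

\emph{Step 1: the cutoff of a list.} By Chernoff's bound, w.o.p.
\[
\sum_{j\in V}\Pb(y-b_j)=(1+O(L^{-5}))k',\qquad\sum_{j\in V}\varphi(y-b_j)\ge2k'.
\]
From now on, probabilities are conditional on $R$ and the $x_i$, so the scores of distinct pairs are independent. For $|z-y|\le L^{-2}$, the score $S_{tj}$ has density $(1+o(1))\varphi(y-b_j)$ at $z$, and exceeds $z$ with probability $(1+O(L^{-5}))\Pb(z-b_j)+\ngl$. So there is $y_t=y+O(L^{-5})$ above which $t$ has $k'$ scores in $V$ on average. Put $\delta=L^2/\sqrt k$. Moving $y_t$ by $\delta$ changes this average by at least $\delta k'$. By Bernstein's inequality, w.o.p.\ the $k'$th and $(k'+1)$th largest scores lie within $\delta$ of $y_t$, and then
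\begin{equation}\label{eq:sandwich}
\big|a_{tj}-\one\{S_{tj}\ge y_t\}\big|\le\one\{|S_{tj}-y_t|\le\delta\}\qquad(j\in V).
\end{equation}
In particular $\E a_{tj}=(1+O(L^{-4}))\Pb(y-b_j)+\ngl$. Since $M\alpha\gtrsim k$, w.o.p.
\[
\{j\in V:L^{-3}\le b_j-\beta\le L^{-2}-L^{-3}\}\subset H\subset\{j\in V:-L^{-3}\le b_j-\beta\le L^{-2}+L^{-3}\}.
\]
The two outer sets have size $(1+o(1))h$ and are independent of the $X_j$. So the empirical law of $(X_j)_{j\in H}$ converges to $\mu$ in probability. The same holds for $H'$. We condition also on $H$ and $H'$, which depend only on the rows in $U_0$.

\emph{Step 2: the mean.} We claim that for $j\in H$ and $t,t'\notin U_0\cup V\cup V'$,
\begin{equation}\label{eq:mean}
\E(a_{tj}-a_{t'j})=\frac{\lambda}{\omega}\big(\langle x_t-x_{t'},x_j\rangle+\gamma_{tt'}+o(1)\big)
\end{equation}
uniformly, where $\gamma_{tt'}$ does not depend on $j$. Let $Y_t$ and $Y_t^j$ be the $k'$th largest scores of $t$ in $V$ and in $V\setminus\{j\}$. Then $\E a_{tj}$ is the expected mass of $\nu$ above $(Y_t^j-b_j+c_{tj})/s_{tj}$. W.o.p.\ this point is $y-\beta+O(L^{-2})$, where $\nu$ has density $(1+o(1))\lambda$.

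To compare the two expectations, use the same variables $Z$ in both rows. W.o.p.\ corresponding scores differ by $O(1/\omega)$, and so do their order statistics. The difference $Y_t^j-Y_{t'}^j$ equals $Y_t-Y_{t'}$ unless one of the rows selects $j$, which has probability $O(\alpha)=o(1)$. The left side of \eqref{eq:mean} is therefore
\[
\lambda\big(c_{t'j}-c_{tj}-\E(Y_t-Y_{t'})+o(1/\omega)\big).
\]
Expanding the squares in $c_{t'j}-c_{tj}$ proves the claim.

\emph{Step 3: the hubs.} Let $\mathbf X$ and $\mathbf X'$ have as rows the centered points $(x_j)_{j\in H}$ and $(x_j)_{j\in H'}$. Both have Gram matrix $h(\Sigma+o(1))$. The vectors $g$ and $g'$ of a pair are independent. By \eqref{eq:mean} and the law of large numbers,
\[
\E B_s=\frac\Gamma h\big(\mathbf X\Sigma\mathbf X'^\top+o(1)\big),
\]
with a uniform error in each entry. The main term has $m$ singular values of order $\Gamma$, and the error has norm $o(\Gamma)$.

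For a unit vector $f\in\R^H$, \eqref{eq:sandwich} gives $\Var\langle f,a_t\rangle\lesssim\alpha+h\alpha^2\delta^2\lesssim\alpha$. With \eqref{eq:mean} this yields $\E\langle f,g\rangle^2\lesssim v$. Also $\E\|g\|^2\lesssim h\alpha$ and $\|g\|^2\le k$. The same bounds hold for $g'$. By \cite{tropp} and \eqref{eq:snr}, w.o.p.
\[
\|B_1-\E B_1\|=\Ot\big(\sqrt{Nh\alpha v}+k\big)=o(\Gamma).
\]
By \cite{wedin}, the column space of $\Xi$ is within $o(1)$ of that of $\mathbf X'$. So the $m\times m$ matrix $\Theta=\Sigma\mathbf X'^\top\Xi/\sqrt h$ and its inverse are bounded.

The matrix $B_2$ is independent of $\Xi$. Each column of $\Xi$ has $\ell^1$ norm $O(\sqrt h)$, so
\[
(\E B_2)\Xi=\frac{\Gamma}{\sqrt h}\big(\mathbf X\Theta+o(1)\big)
\]
in each entry. Before centering over $H$, an entry of $B_2\Xi$ is a sum of independent terms $(a_{tj}-a_{t'j})\langle g',f\rangle$, where $f$ is a column of $\Xi$. These terms are bounded by $\sqrt k$ and have second moment $\Ot(\alpha v)$. By Bernstein's inequality and \eqref{eq:snr}, w.o.p.\ every entry is within $\Ot(\sqrt{N\alpha v}+\sqrt k)=o(\Gamma/\sqrt h)$ of its mean. Centering at most doubles this error. Whitening now gives $\hat X_j=\mathsf O\mathcal W(X_j)+o(1)$ for all $j\in H$. Together with the convergence of the empirical law, this proves (b).

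\emph{Step 4: the other points.} Consider mode (a). The rows outside the first third have not been used so far. Since $\sum_{j\in H}\hat X_j=0$, \eqref{eq:mean} gives
\[
\E(z_t-z_{t'})=\frac{\lambda h}{\omega}\big(\mathsf O\Sigma^{1/2}(X_t-X_{t'})+o(1)\big).
\]
By \eqref{eq:sandwich} and Bernstein's inequality, w.o.p.\ $\|z_t-\E z_t\|\lesssim\sqrt{h\alpha}+h\alpha\delta+1\lesssim\sqrt k$. On the other hand, $\lambda h/\omega\gtrsim L^{C/2}\sqrt k$. After rescaling, $z_t$ is thus an invertible affine image of $X_t$ up to a uniform error $o(1)$. Step 5 of the algorithm turns it into an orthogonal image of $\mathcal W(X_t)$. The same holds for the second run, and the least squares fit recovers the orthogonal map between the two runs up to $o(1)$. This proves (a).
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}
Both lemmas rest on an expansion of the joint law of two inner products. Fix unit vectors $a,a'$ with $\langle a,a'\rangle=r$. Let $\nu_r$ be the law of $\sqrt D(\langle u,a\rangle,\langle u,a'\rangle)$ for a uniform unit vector $u$. Write its density as $(1+\chi_r(z,z'))\nu(z)\nu(z')$, and put $\delta_r=r^2+1/D$. The words \emph{even} and \emph{odd} will refer to the variable $r$.

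\begin{lemma}[Pair density]\label{lem:pair}
For $|z|,|z'|\le L$ and $|r|\le L^{-2}$, the even part of $\chi_r$ is $\Ot(\delta_r)$ and the odd part is $rzz'+\Ot(|r|\delta_r)$. The even part is also an even function of $z$.
\end{lemma}

\begin{proof}
The density of $\nu_r$ is
\[
\frac{1-2/D}{2\pi\sqrt{1-r^2}}\Big(1-\frac{\mathcal Q}{D}\Big)^{(D-4)/2},\qquad\mathcal Q=\frac{z^2-2rzz'+z'^2}{1-r^2}.
\]
For $\mathcal Q\le3L^2$, the function $\frac{D-4}{2}\log(1-\mathcal Q/D)+\mathcal Q/2$ and its derivative are $\Ot(1/D)$. Also $\log\nu(z)=\log\varphi(z)+\Ot(1/D)$. So $\log(1+\chi_r)$ has even part $\Ot(\delta_r)$ and odd part $rzz'+\Ot(|r|\delta_r)$. Both parts are $O(1)$, and exponentiating gives the first claim. The second follows from $\chi_{-r}(z,z')=\chi_r(-z,z')$.
\end{proof}

The proof of Lemma~\ref{lem:gram} is a second moment computation with two independent copies $(u_i)$ and $(u_i')$. Write $\rho_{jl}=\langle u_j,u_l\rangle$ and $\rho'_{jl}=\langle u_j',u_l'\rangle$. Exposing vertex $i$ multiplies the second moment by about $1+T_i$, where $T_i$ is a weighted sum of the products $\rho_{jl}\rho_{jl}'$ over earlier pairs. Bounding $|T_i|$ would lose a power of $N$. We instead charge each product at the step where it is created. At that step it has a small conditional mean, and these means add up to the triangle count.

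\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Let $O_i=(O_{ij})_{j<i}$ be row $i$. Its law $Q_i$ is the same product measure in both models, and the adjacency law is $Q=\bigotimes_iQ_i$. Call a row \emph{tame} if it has no symbol $\infty$ and at most $KL^2$ nonzero symbols. A row is tame w.o.p. Each cell has mass at least $e^{-2L^2}$, so a tame row $o$ satisfies
\[
Q_i(o)\ge e^{-B},\qquad B=3KL^4.
\]
Let $h_{ij}$ be the mean of $\nu$ on $O_{ij}$ if this symbol is a cell, and $0$ otherwise. It is an odd function of $Z_{ij}$, and $v_{ij}=\E h_{ij}^2=\E Z_{ij}h_{ij}$ lies in $[q_{ij}/2,L^2q_{ij}]$.

We work in the ambient model. Define random elements of $L^2(Q_i)$ by
\[
\ell_i(o)=\frac{\P(O_i=o\mid u_{<i})}{Q_i(o)},\qquad
\ell_{ij}(o)=\frac{\E[Z_{ij}\one\{O_i=o\}\mid u_{<i}]}{Q_i(o)}
\]
for tame $o$, and by $0$ otherwise.

\emph{Step 1: norms.} We show that
\begin{align}
\E\|\ell_i\|^2&\le1+\frac1D\sum_{j<l<i}v_{ij}v_{il}+\Ot(K_i^4/D^2)+\ngl,\label{eq:norm1}\\
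\E\|\ell_{ij}\|^2&\lesssim q_{ij}+K^2/D.\label{eq:norm2}
\end{align}
Take two independent copies of $u_i$, let $r$ be their inner product, and integrate first over the independent vectors $u_j$, $j<i$. This gives
\[
\E\|\ell_i\|^2=\E_r\sum_{o\text{ tame}}\ \prod_{j<i}\frac{\nu_r(o_j\times o_j)}{\nu(o_j)}.
\]
The same formula holds for $\ell_{ij}$, with the measure $zz'\,d\nu_r$ in the $j$th numerator. For all $r$, both sums are at most $L^2e^B$ in absolute value. Put $r_0=2\sqrt{B/D}$. Since $\P(|r|>r_0)\le2e^{-2B}$, we may restrict to $|r|\le r_0$ at negligible cost. Because $D\ge L^{C_0}K^3$, the number $Kr_0$ is below any prescribed power of $1/L$ when $C_0$ is large.

For $|r|\le r_0$, the cells of the $j$th window contribute $O(q_{ij})$ to the $j$th factor, and the symbol $0$ contributes at most $1$. If we weight each nonzero symbol by $2$, the sum over all rows without $\infty$ is therefore $e^{O(K)}$. So rows with more than $KL^2$ nonzero symbols contribute negligibly, and we may include them. The sum then factorizes, with factors
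\[
F_j(r)=\sum_{c\ne\infty}\frac{\nu_r(c\times c)}{\nu(c)}=1+\psi_j(r)+\ngl,
\]
where, for the $j$th window $I$ and its zero symbol $c_0$,
\[
\psi_j(r)=\sum_{\text{cells }c\subset I}\frac1{\nu(c)}\iint_{c\times c}\chi_r\,d\nu\,d\nu+\frac1{\nu(c_0)}\iint_{I\times I}\chi_r\,d\nu\,d\nu .
\]
The last term is omitted if $c_0$ is empty. To obtain it, note that $\one_{c_0}=1-\one_I$ outside a negligible set, so the two indicators have the same covariance under $\nu_r$ up to a negligible error.

By Lemma~\ref{lem:pair} and the symmetry of $I$, the odd part of $\psi_j$ is $v_{ij}r+\Ot(q_{ij}|r|\delta_r)$, and its even part is $\Ot(q_{ij}\delta_r)$. In particular $\sum_j|\psi_j|=\Ot(K_i\sqrt{\delta_r})\le1$. Expand $\prod_j(1+\psi_j)$ and integrate over $|r|\le r_0$. Odd functions integrate to zero, $\E r^2=1/D$, and $\E\delta_r^2=O(D^{-2})$.
\begin{itemize}
\item A term $\psi_j$ contributes at most $\ngl$. Indeed $F_j\ge0$, and $\E_rF_j\le1$ because $\E_r\nu_r=\nu\otimes\nu$.
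\item A term $\psi_j\psi_l$ contributes at most $v_{ij}v_{il}/D+\Ot(q_{ij}q_{il}/D^2)$.
\item The terms of degree three have total even part $\Ot(K_i^3\delta_r^2)$.
\item The remaining terms add up to $\Ot(K_i^4\delta_r^2)$.
\end{itemize}
This proves \eqref{eq:norm1}. For \eqref{eq:norm2}, the $j$th factor is $v_{ij}$ plus an odd term $\Ot(|r|)$ plus $\Ot(\delta_r)$. The product of the other factors is $1$ plus an odd term $\Ot(K|r|)$ plus $\Ot(K^2\delta_r)+\ngl$. Multiplying and integrating gives the bound.

\emph{Step 2: the linear part.} Let $\mathcal G_i$ be the event that $|\rho_{jl}|\le L/\sqrt D$ for all $j<l<i$ and that $\P(O_i\text{ is not tame}\mid u_{<i})\le N^{-20}$. It depends only on $u_{<i}$ and holds w.o.p.

The functions $1$ and $h_{ij}h_{il}/\sqrt{v_{ij}v_{il}}$, $j<l<i$, are orthonormal in $L^2(Q_i)$. Let $\ell_i^\perp$ be the part of $\ell_i$ orthogonal to them. Since $h_{ij}$ is an odd function of $Z_{ij}$, only the odd part of $\chi_{\rho_{jl}}$ contributes to $\E[h_{ij}h_{il}\mid u_{<i}]$. By Lemma~\ref{lem:pair}, the coefficients of $\ell_i$ on $\mathcal G_i$ are
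\[
1+O(N^{-20})\qquad\text{and}\qquad\sqrt{v_{ij}v_{il}}\,\rho_{jl}\big(1+\Ot(1/D)\big)+O(N^{-15}).
\]
We have $\E[\rho_{jl}^2\one_{\mathcal G_i}]=1/D-\ngl$. Subtracting the squared coefficients from \eqref{eq:norm1} gives
\begin{equation}\label{eq:perp}
\E\big[\|\ell_i^\perp\|^2\one_{\mathcal G_i}\big]\lesssim K_i^4/D^2+N^{-10}.
\end{equation}
Use primes for objects defined from an independent copy $(u_i')$. On $\mathcal G_i\cap\mathcal G_i'$,
\begin{equation}\label{eq:inner}
\langle\ell_i,\ell_i'\rangle\le1+T_i+\|\ell_i^\perp\|^2+\|\ell_i'^\perp\|^2+\eta_i,\qquad
T_i=\sum_{j<l<i}v_{ij}v_{il}\rho_{jl}\rho_{jl}',
\end{equation}
where $\eta_i=\Ot(K_i^2/D^2+N^{-10})$ is deterministic and $|T_i|=\Ot(K^2/D)\le1$.

\emph{Step 3: charging each product when it is created.} Put
\[
w_{ij}=\sum_{t>i}v_{ti}v_{tj},\qquad A_i=\sum_{j<i}w_{ij}\rho_{ij}\rho_{ij}',\qquad
\kappa_i=\frac{\one\{O_i=O_i'\text{ and }O_i\text{ is tame}\}}{Q_i(O_i)}\le e^B.
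\]
Exchanging the order of summation shows that
\begin{equation}\label{eq:swap}
\sum_iA_i=\sum_iT_i.
\end{equation}
Let $\E_i$ denote expectation given $u_{<i}$ and $u'_{<i}$, and work on $\mathcal G_i\cap\mathcal G_i'$. By the definitions,
\begin{equation}\label{eq:first}
\E_i\kappa_i=\langle\ell_i,\ell_i'\rangle,\qquad\E_i[\kappa_iA_i]=\frac1D\sum_{j<i}w_{ij}\langle\ell_{ij},\ell_{ij}'\rangle.
\end{equation}

To bound the higher powers of $A_i$, write $A_i=u_i^\top\mathsf Mu_i'$ with $\mathsf M=\sum_{j<i}w_{ij}u_ju_j'^\top$. Then $\|\mathsf M\|_F\le Da_i$, where
\[
a_i^2=\frac1{D^2}\sum_jw_{ij}^2+\frac{L^2}{D^3}\Big(\sum_jw_{ij}\Big)^2.
\]
The Cauchy--Schwarz inequality gives $\sum_{i,j}w_{ij}^2\lesssim(\sum q_{ij}^2)^2$ and $(\sum_jw_{ij})^2\lesssim K^2N\sum_tq_{ti}^2$. Since $K\sum q_{ij}^2\le\Lambda$ and $K^3N\le\Lambda^2$, we get
\begin{equation}\label{eq:asum}
\sum_ia_i^2B^2\lesssim\Lambda^2/D^2.
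\end{equation}
In particular $8a_iB\le1$. If $a_i=0$ then $A_i=0$, so suppose that $a_i>0$. Applying the first bound of (E1) to $u_i$ and then to $u_i'$ replaces them by Gaussian vectors. With $s_1,s_2,\dots$ the singular values of $\mathsf M$, this yields
\[
\E_ie^{\pm A_i/(2a_i)}\le\prod_l\Big(1-\frac{s_l^2}{4a_i^2D^2}\Big)^{-1/2}\le2.
\]
If $|A_i|\le8a_iB$, then $e^{A_i}-1-A_i=O(a_i^2B^2)$. Otherwise
\[
e^{A_i}-1-A_i\le A_i^2e^{|A_i|}=O(a_i^2)\,e^{|A_i|/(4a_i)}\le O(a_i^2)\,e^{-2B}e^{|A_i|/(2a_i)}.
\]
Using $\kappa_i\le e^B$ in the second case, we obtain
\begin{equation}\label{eq:second}
\E_i\big[\kappa_i(e^{A_i}-1-A_i)\big]=O(a_i^2B^2)(1+\E_i\kappa_i).
\end{equation}

Define the nonnegative function of $u_{<i}$
\[
\varepsilon_i=\|\ell_i^\perp\|^2\one_{\mathcal G_i}+\frac1D\sum_{j<i}w_{ij}\|\ell_{ij}\|^2+\eta_i+a_i^2B^2.
\]
By \eqref{eq:inner}, \eqref{eq:first} and \eqref{eq:second}, there is an absolute constant $c$ such that, on $\mathcal G_i\cap\mathcal G_i'$,
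\[
\E_i[\kappa_ie^{A_i}]\le1+T_i+c(\varepsilon_i+\varepsilon_i')\le\exp\big(T_i+c(\varepsilon_i+\varepsilon_i')\big).
\]
The right side and the events $\mathcal G_i,\mathcal G_i'$ are known before step $i$. Hence
\[
\mathcal M_t=\prod_{i\le t}\one_{\mathcal G_i\cap\mathcal G_i'}\,\kappa_i\exp\big(A_i-T_i-c(\varepsilon_i+\varepsilon_i')\big)
\]
is a nonnegative supermartingale, and $\E\mathcal M_N\le1$.

\emph{Step 4: the second moment.} We have $\sum w_{ij}q_{ij}\lesssim\Lambda$ and $\sum w_{ij}\lesssim\sum_iK_i^2$. Also $\sum_iK_i^4\le K^2\sum_iK_i^2\le\Lambda^2$. So \eqref{eq:norm2}, \eqref{eq:perp} and \eqref{eq:asum} give
\[
\E\sum_i\varepsilon_i\lesssim\Lambda/D+N^{-9}.
\]
For large $C_0$ the left side is at most $L^{-7}$. Let $\mathcal E$ be the event that all $\mathcal G_i$ hold, all rows are tame, and $\sum_i\varepsilon_i\le L^{-3}$. Then $\P(\mathcal E^c)\le L^{-3}$.

For an array of symbols $o$, put $\mathcal L(o)=\P(O=o,\mathcal E)/Q(o)$. Then $\E_Q\mathcal L\ge1-L^{-3}$. By \eqref{eq:swap},
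\[
\E_Q\mathcal L^2=\E\Big[\one_{\mathcal E\cap\mathcal E'}\prod_i\kappa_i\Big]\le e^{2cL^{-3}}\,\E\mathcal M_N\le e^{2cL^{-3}}.
\]
Thus $\E_Q(\mathcal L-1)^2=O(L^{-3})$. The total variation distance is at most $\P(\mathcal E^c)+\E_Q|\mathcal L-1|=O(L^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $f_s=\one_{[z_s,L]}-\alpha_s$ and $m_s=\int zf_s\,d\nu\in[\alpha_s,L\alpha_s]$. Consider the statistic
\[
\mathcal T=\sum_a\ \sum_{(t,l,j)\in U_a\times V_a\times W_a}f_1(Z_{tl})f_2(Z_{tj})f_3(Z_{lj}).
\]
In the adjacency model, $\mathcal T$ has mean $0$ and variance at most $\Delta$.

Now consider the ambient model. The hypotheses imply $D\le N^3$ and $\alpha_s\ge N^{-2}$, so negligible errors can be ignored. If $|Z_{tl}|\le L$, Lemma~\ref{lem:pair} gives
\begin{align*}
\E[f_2(Z_{tj})f_3(Z_{lj})\mid u_t,u_l]&=m_2m_3Z_{tl}/\sqrt D+\Ot(\alpha_2\alpha_3/D),\\
\E[f_2(Z_{tj})^2f_3(Z_{lj})^2\mid u_t,u_l]&=O(\alpha_2\alpha_3).
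\end{align*}
Each term of $\mathcal T$ therefore has mean $(1+o(1))m_1m_2m_3/\sqrt D$ and second moment $O(\alpha_1\alpha_2\alpha_3)$. In particular $\E\mathcal T\ge\Delta/(2\sqrt D)$.

By rotation invariance, two terms that share at most one vertex are independent. The product of two distinct terms that share $(t,l)$ has expectation $\Ot(\alpha_1\alpha_2^2\alpha_3^2/D)$. Such pairs of terms add to the variance at most
\[
\Ot\Big(\frac1D\sum_a\frac{(\alpha_1\alpha_2\alpha_3|U_a||V_a||W_a|)^2}{|U_a||V_a|\alpha_1}\Big)=o(\Delta^2/D).
\]
The other two kinds of shared pair are bounded in the same way. Since $\Delta=o(\Delta^2/D)$, the variance of $\mathcal T$ is $o(\Delta^2/D)$ in both models. By Chebyshev's inequality, comparing $\mathcal T$ with $\Delta/(4\sqrt D)$ distinguishes them with error probability $o(1)$.
\end{proof}

\end{document}
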